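# The Globally Uniquely Solvable Property of Linear Complementarity Problems over Analytic and Three-Dimensional Cones

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yang and Yuan characterized the globally uniquely solvable (GUS) property of linear complementarity problems over the second-order cone. We give explicit sufficient and necessary conditions for two larger classes: all proper cones in $\mathbb R^n$, $n\ge3$, whose boundary is real analytic away from the origin, and all proper cones in $\mathbb R^3$. Neither self-duality nor homogeneity is needed. On an arbitrary closed convex cone, the GUS property holds exactly when the Jacobian of the normal map does not change sign and all solution sets are totally disconnected. We also construct a cone in $\mathbb R^4$, with $C^\infty$ boundary away from the origin, on which a matrix fails to have the GUS property although its transpose has it. This example shows that the explicit conditions do not extend to $C^\infty$ cones in dimension four.

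**Key words.** Nonsymmetric cone; Linear complementarity problem; Globally uniquely solvable property; Normal map

**AMS subject classifications.** 90C33, 47H11, 32C05

## 1 Introduction

Let $K\subset\mathbb R^n$ be a closed convex cone with dual cone $K^*$. Given $M\in\mathbb R^{n\times n}$ and $q\in\mathbb R^n$, the linear complementarity problem over $K$ asks for a vector $x$ with

$$LCP(M,K,q):\quad x\in K,\quad Mx+q\in K^*,\quad x^T(Mx+q)=0. \tag{1.1}$$

Its solution set is written $SOL(M,K,q)$. The matrix $M$ has the globally uniquely solvable (GUS) property on $K$ if this set is a singleton for every $q$. For $K=\mathbb R^n_+$, classical results [7, Ch. 3] give three descriptions of the same class of matrices:

(1) $M$ has the GUS property.

(2) Every principal minor of $M$ is positive.

(3) Every principal minor of $M$ is nonnegative, and every solution set is finite.

Robinson [14] extended the equivalence of (1) and (2) to polyhedral sets. For symmetric cones, Gowda, Sznajder and Tao [9] characterized the GUS property by the P-property together with cross commutativity, which is a condition on all solutions. Yang and Yuan [17, Thm. 4.1] found explicit conditions for the second-order cone $\mathcal K^n$. With $J=diag(1,-1,\dots,-1)$, they proved that $M$ has the GUS property on $\mathcal K^n$ if and only if two requirements are met. First, $MJ$ has exactly one nonnegative eigenvalue, which is positive and geometrically simple, and both $MJ$ and $M^TJ$ have a corresponding eigenvector in $int(\mathcal K^n)$. Second,

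$$\xi^TM\xi\ge0\quad\text{and}\quad \xi^TM^{-1}\xi\ge0\qquad\forall\,\xi\in bd(\mathcal K^n). \tag{1.2}$$

They deduced that the property is invariant under transposition. Lipschitz continuity of the solution map on $\mathcal K^n$ was later studied in [1]. The method of [17] relies on the normal $J\xi$ being a linear function of the boundary point $\xi$, which is a special feature of quadratic cones.

In this paper we remove that restriction. Our main results are the following.

* For **every proper cone in $\mathbb R^3$**, including the exponential and power cones, the GUS property is equivalent to $\det M>0$, the analogue of (1.2) on extreme rays, and a linear independence condition on faces (Theorem 4.2).
* For **every proper cone in $\mathbb R^n$, $n\ge3$, with real analytic boundary away from the origin**, it is equivalent to $\det M>0$ and two pointwise conditions on the boundary, one of which involves the curvature (Theorem 4.3). This covers $\mathcal K^n$ and the $p$-order cones for all even integers $p$.
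* On both classes the GUS property is invariant under transposition. On a certain $C^\infty$ cone in $\mathbb R^4$, this invariance and both criteria fail (Example 4.3).

The determinant and quadratic inequalities on the boundary are not strict, so these criteria also decide the matrices for which unique solvability is unstable.

Along the way we extend the equivalence of (1) and (3) to all closed convex cones (Theorem 4.1). The closest earlier result here is due to Ma and Sun [11, Thm. 3.4]: the normal map of any closed convex set has index $\pm1$ at a point of the set near which it is open and discrete. Theorem 4.1 can also be deduced from their result and the theorem of Titus and Young [16] that light sense-preserving maps are open and discrete. The difficulty in our explicit criteria is that discreteness is not given. We compute the degree without it, and then exclude continua of solutions. For analytic cones the last step uses the fundamental class of Borel and Haefliger [4], in the spirit of the homological argument in [3] for injective polynomial maps.

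Section 2 collects notation and topological tools. Section 3 derives necessary conditions. Section 4 proves the characterizations and gives examples, and Section 5 concludes.

## 2 Notations and Preliminaries

Throughout, $K$ is a closed convex cone. It is pointed if $K\cap-K=\{0\}$, and proper if in addition $int(K)\ne\emptyset$. We call a proper cone *smooth* (resp. *analytic*) if $bd(K)\setminus\{0\}$ is a $C^\infty$ (resp. real analytic) hypersurface. For a face $\Phi$ of $K$, put $\Phi'=K^*\cap\Phi^\perp$. An extreme vector is a nonzero vector on an extreme ray.

For a subspace $E$, let $P_E$ be the orthogonal projection onto $E$, and let $M_E=P_EM|_E$, with $\det M_{\{0\}}=1$. The fibers of a map $G$ are the sets $G^{-1}(w)$. A set is totally disconnected if it has no connected subset with more than one point. A continuous map $G:\mathbb R^n\to\mathbb R^n$ is proper if $\|G(z)\|\to\infty$ as $\|z\|\to\infty$.

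Let $\Pi$ be the metric projection onto $K$. By Moreau's theorem, every $z$ has a unique decomposition $z=x-y$ with $x\in K$, $y\in K^*$ and $x^Ty=0$, where $x=\Pi(z)$. The notation $z=x-y$ always refers to this decomposition. Both $x$ and $y$ are nonzero exactly when $z$ lies in

$$W=\mathbb R^n\setminus(K\cup-K^*).$$

The normal map [14] is

$$F(z)=M\Pi(z)+z-\Pi(z)=Mx-y. \tag{2.1}$$

The map $x\mapsto x-Mx-q$ is a homeomorphism from $SOL(M,K,q)$ onto $F^{-1}(-q)$. Thus $M$ has the GUS property if and only if $F$ is bijective. The map $F$ is Lipschitz and positively homogeneous, so it is proper when $F^{-1}(0)=\{0\}$.

The derivative $\Pi'(z)$ exists almost everywhere and is symmetric with eigenvalues in $[0,1]$. Where it exists, put

$$\delta(z)=\det F'(z)=\det\big(I+(M-I)\Pi'(z)\big). \tag{2.2}$$

Since $\det(I+AB)=\det(I+BA)$, the matrices $M$ and $M^T$ have the same function $\delta$.

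**Lemma 2.1.** *Let $G:\mathbb R^n\to\mathbb R^n$ be continuous, and Lipschitz in (2)–(4).*

(1) *If $G$ is proper, its degree is the sum of the indices over any finite fiber, and it is zero if $G$ is not onto. The index at $z$ is the sign of $\det G'(z)$ when this derivative exists and is nonsingular. A continuous injection of a connected open subset of $\mathbb R^n$ into $\mathbb R^n$ is open and has the same index, $1$ or $-1$, at all points.*

(2) *If $U$ is bounded and open, and $B$ is an open ball about $w$ that misses $G(bd(U))$, then*
$$\deg(G,U,w)\,vol(B)=\int_{U\cap G^{-1}(B)}\det G'.$$

(3) *If $G$ is the pointwise limit of maps $G_k$ with a common Lipschitz constant and $\det G_k'\ge0$ a.e., then $\det G'\ge0$ a.e.*

(4) *If all fibers of $G$ are totally disconnected, then there is no ball on which $\det G'=0$ a.e.*

*Proof.* For (1) and (2), see [8]. Statement (3) follows from the weak continuity of Jacobians [13]. In (4), $G$ does not lower the dimension of a compact set, so the image of a closed ball has interior points [10, Ch. IV and VI]. Now apply the area formula. □

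The argument for the next lemma is familiar from nonlinear elasticity; see [2].

**Lemma 2.2.** *Let $G$ be Lipschitz and proper, of degree one. Suppose that $\det G'\ge0$ a.e., and that there is no ball on which $\det G'=0$ a.e. Then every fiber of $G$ is nonempty and connected.*

*Proof.* The fibers are nonempty and compact. If $G^{-1}(w)$ is disconnected, cover it by bounded open sets $U_1,U_2$ that have disjoint closures and both meet it. By Lemma 2.1 (2), both integers $\deg(G,U_i,w)$ are positive. Their sum is one, a contradiction. □

Let $K$ be smooth and $0\ne\xi\in bd(K)$. Write $\eta(\xi)$ for the inward unit normal, $T(\xi)=\eta(\xi)^\perp$ for the tangent space, and $H(\xi)=-d\eta(\xi)$ for the shape operator. This operator on $T(\xi)$ is symmetric and positive semidefinite, and $H(\xi)\xi=0$. If $K$ is given near $\xi$ by $\varphi\ge0$, with $\nabla\varphi(\xi)\ne0$, then

$$H(\xi)=\big(-\nabla^2\varphi(\xi)\big)_{T(\xi)}\big/\|\nabla\varphi(\xi)\|. \tag{2.3}$$

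**Lemma 2.3.** *If $K$ is smooth, then $(\xi,s)\mapsto\xi-s\eta(\xi)$ is a diffeomorphism from $(bd(K)\setminus\{0\})\times(0,\infty)$ onto $W$, and*

$$\delta(\xi-s\eta(\xi))=\frac{\det(M_{T(\xi)}+sH(\xi))}{\det(I+sH(\xi))}. \tag{2.4}$$

*The set $W$ is connected if $n\ge3$. If $K$ is analytic, then $F$ is analytic on $W$.*

*Proof.* The map is bijective by Moreau's theorem. Its derivative $(v,\sigma)\mapsto(I+sH)v-\sigma\eta$ is nonsingular, so its inverse has the regularity of the boundary. It follows that $\Pi'$ equals $(I+sH)^{-1}$ on $T(\xi)$ and annihilates $\eta$. Substitution in (2.2) gives (2.4). Finally, $bd(K)\setminus\{0\}$ is connected for $n\ge3$. □

## 3 Necessary Conditions

In this section we find restrictions that the GUS property places on $\delta$ and on the faces of $K$.

**Lemma 3.1.** *If $M$ has the GUS property, then $\delta$ does not take both signs. If $K$ is also pointed, then $\delta\ge0$.*

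*Proof.* The map $F$ is injective, so the first claim follows from Lemma 2.1 (1). If $K$ is pointed, then $F$ is the identity on the nonempty open set $-int(K^*)$. □

**Lemma 3.2.** *If $\delta\ge0$ a.e., then $\det M_{span\,\Phi}\ge0$ for every face $\Phi$ of $K$.*

*Proof.* First let $\Phi=K\cap\eta^\perp$ with $\eta\in K^*$, and let $\bar x$ be the projection of $z$ onto $\Phi$. The point $x_k=\Pi(z-k\eta)$ minimizes $\frac12\|x-z\|^2+k\eta^Tx$ over $K$. Hence

$$\tfrac12\|x_k-z\|^2+k\eta^Tx_k\le\tfrac12\|\bar x-z\|^2.$$

Thus the sequence is bounded, and its cluster points lie in $\Phi$ and are no farther from $z$ than $\bar x$. So $x_k\to\bar x$, and the maps $z\mapsto F(z-k\eta)+k\eta$ converge to the normal map of $(M,\Phi)$. By Lemma 2.1 (3), that map has a nonnegative Jacobian a.e.

Every face is reached from $K$ by finitely many passages to an exposed face, so the same conclusion holds for every face $\Phi$. On the open set $ri(\Phi)+\Phi^\perp$, the Jacobian in question equals $\det M_{span\,\Phi}$. □

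**Lemma 3.3.** *If $M$ has the GUS property, then for every face $\Phi$ of $K$,*

$$u\in span\,\Phi,\quad Mu\in span\,\Phi'\quad\Longrightarrow\quad u=0. \tag{3.1}$$

*Proof.* Take $x\in ri(\Phi)$, $y\in ri(\Phi')$ and $q=y-Mx$. For small $|t|$ we have $x+tu\in\Phi$ and $y+tMu\in\Phi'$. Hence $x+tu\in SOL(M,K,q)$, which forces $u=0$. □

For proper cones these lemmas combine as follows.

**Theorem 3.1.** *Let $K$ be proper and let $M$ have the GUS property on $K$. Then:*

(1) *$\delta\ge0$ and $\det M>0$.*

(2) *$\xi^TM\xi\ge0$ for every extreme vector $\xi$ of $K$.*

(3) *$\eta^TM^{-1}\eta\ge0$ for every extreme vector $\eta$ of $K^*$.*

(4) *Condition (3.1) holds for every face of $K$.*

*Proof.* Taking $\Phi=K$ in (3.1) shows that $M$ is nonsingular. Statements (1), (2) and (4) now follow from Lemmas 3.1–3.3. Exchanging $x$ and $Mx+q$ in (1.1) shows that $M^{-1}$ has the GUS property on $K^*$. Thus (3) follows from (2). □

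## 4 Sufficient and Necessary Conditions

We begin by computing the degree of $F$. For the orthant, the first lemma is the classical fact that $P_0$-matrices are semimonotone [7].

**Lemma 4.1.** *Let $K$ be pointed, with $\det M_{span\,\Phi}\ge0$ for every face $\Phi$. Then $SOL(M,K,q)=\{0\}$ for all $q\in int(K^*)$.*

*Proof.* We use induction on $\dim K$, the case $K=\{0\}$ being trivial. Let $\Phi$ be a face and $E=span\,\Phi$. A solution lying in $\Phi$ also solves $LCP(M_E,\Phi,P_Eq)$ in $E$. The vector $P_Eq$ is strictly positive on $\Phi\setminus\{0\}$, and $(M_E,\Phi)$ inherits the hypothesis.

Taking $\Phi=K$, we may assume that $K$ is proper. By induction, no $q\in int(K^*)$ has a nonzero solution in $bd(K)$. In particular,

$$Mx\notin-int(K^*)\qquad\forall\,x\in bd(K). \tag{4.1}$$

Suppose that some $q_0\in int(K^*)$ has a solution $x_0\ne0$. Then $x_0\in int(K)$ and $Mx_0=-q_0$. The matrix $M$ is nonsingular, since otherwise a line through $x_0$ in a kernel direction would meet $bd(K)$, against (4.1). The connected set $-M^{-1}int(K^*)$ contains $x_0$ and misses $bd(K)$. Therefore $-M^{-1}K^*\subset K$, and

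$$F(x-y)=M(x-M^{-1}y)\in MK.$$

As $K$ is pointed, this vector vanishes only when $x=y=0$. So $F$ is proper and not onto, and its degree is zero.

The fiber over $-q_0$ consists of $-q_0$ and $x_0$. Near these points $F$ equals $I$ and $M$, respectively. Hence $0=1+sgn\det M$, which contradicts $\det M\ge0$. □

**Lemma 4.2.** *If $K$ is pointed, $\delta\ge0$ a.e., and $F^{-1}(0)=\{0\}$, then $F$ is proper and has degree one.*

*Proof.* Let $q\in int(K^*)$. By Lemmas 3.2 and 4.1, $F^{-1}(-q)=\{-q\}$, and $F$ is the identity near this point. □

**Theorem 4.1.** *Let $K$ be any closed convex cone. Then $M$ has the GUS property on $K$ if and only if:*

(i) *$\delta$ does not take both signs;*

(ii) *$SOL(M,K,q)$ is totally disconnected (possibly empty) for every $q$.*

*In the sufficiency part, (i) is needed only outside a null set.*

*Proof.* Necessity follows from Lemma 3.1. For sufficiency, first let $K$ be pointed. Then $\delta=1$ on $-int(K^*)$, so $\delta\ge0$ a.e. The cone $F^{-1}(0)$ is totally disconnected, so it is $\{0\}$. By Lemmas 4.2, 2.1 (4) and 2.2, every fiber is nonempty and connected. By (ii), it is a point.

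In general, write $K=L\oplus K_1$, where $L=K\cap-K$ and $K_1\subset L^\perp$ is pointed. Partition $M$ into blocks $M_{ij}$, $i,j\in\{0,1\}$, according to $L\oplus L^\perp$. On the open set $L-ri(K^*)$, the map $F$ is linear with determinant $\det M_{00}$. By (ii), $M_{00}$ is nonsingular.

Let $F_1$ be the normal map of $M_{11}-M_{10}M_{00}^{-1}M_{01}$ on $K_1$. Eliminating the component in $L$ gives a homeomorphism between $F^{-1}(w_0,w_1)$ and $F_1^{-1}(w_1-M_{10}M_{00}^{-1}w_0)$. Also $\det F'=\det M_{00}\det F_1'$. The pointed case now applies to $F_1$. □

**Corollary 4.1.** *For each closed convex cone $K$ there is a closed set of matrices of Lebesgue measure zero outside which condition (i) alone is equivalent to the GUS property.*

*Proof.* Let $\mathcal D$ be the closure of the set of derivatives $\Pi'(z)$, and put $p_D(M)=\det(I+(M-I)D)$. Let $\mathcal N_\pm$ be the set of $M$ with $\min_{D\in\mathcal D}(\pm p_D(M))=0$. Both sets are closed, since $\mathcal D$ is compact.

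Suppose that $p_D(M)=0$. The polynomial $p_D$ is affine in each entry, and $p_D(I)=1$. Its lowest-order homogeneous part at $M$ is therefore nonconstant and affine in each entry, so it takes each sign on an open cone. Thus neither $\mathcal N_+$ nor $\mathcal N_-$ has a density point, and both are null.

If $M$ satisfies (i) and lies outside these sets, then $\delta$ has one sign and is bounded away from zero. For $n=1$, $F$ is then strictly monotone. For $n\ge2$, it is a nonconstant quasiregular map up to a reflection, and such maps have discrete fibers by Reshetnyak's theorem [13]. So (ii) holds. □

We now replace (ii) by explicit conditions that are valid for every matrix. We start in dimension three, where no regularity of the cone is required.

**Theorem 4.2.** *Let $K\subset\mathbb R^3$ be a proper cone. Then $M$ has the GUS property on $K$ if and only if:*

(i) *$\det M>0$;*

(ii) *$\xi^TM\xi\ge0$ for every extreme vector $\xi$ of $K$;*

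(iii) *$\eta^TM^{-1}\eta\ge0$ for every extreme vector $\eta$ of $K^*$;*

(iv) *$M(span\,\Phi)\cap span\,\Phi'=\{0\}$ for every face $\Phi$ of $K$.*

*Proof.* Necessity follows from Theorem 3.1. For sufficiency we verify the conditions of Theorem 4.1.

Let $z=x-y\in W$ be a point where $\Pi$ is differentiable. Since $\Pi(ax-by)=ax$ for $a,b>0$, the matrix $\Pi'(z)$ has eigenvectors $x$, $y$ and $x\times y$, with eigenvalues $1$, $0$ and some $\lambda\in[0,1]$. Expanding (2.2) in this basis gives

$$\delta(z)=(1-\lambda)\frac{x^TMx}{\|x\|^2}+\lambda\det M\,\frac{y^TM^{-1}y}{\|y\|^2}.$$

If $x$ is not extreme, it lies in the relative interior of a two-dimensional face. Then $\lambda=1$ and $y$ is extreme. Likewise, if $y$ is not extreme, then $\lambda=0$ and $x$ is extreme. Hence $\delta(z)\ge0$ in all cases. Also $\delta>0$ on $int(K)\cup-int(K^*)$, so $\delta\ge0$ a.e.

Next we parametrize $W$. Choose a unit vector $e\in int(K^*)$, and let $B=\{x\in K:e^Tx=1\}$. Up to positive factors, the nonzero complementary pairs are $\xi$ and $\eta=(\nu^T\xi)e-\nu$, where $\nu\perp e$ is an outer unit normal of the planar body $B$ at $\xi$. The pairs $(\xi,\nu)$ correspond bijectively to the points $\xi+\nu$ of the closed convex curve at distance one from $B$ in its plane. They depend on these points in a Lipschitz way. With $\sigma$ the arc length on that curve, $(a,b,\sigma)\mapsto a\xi(\sigma)-b\eta(\sigma)$, $a,b>0$, is a homeomorphism onto $W$.

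By (i) and (iv), $M\xi(\sigma)$ and $\eta(\sigma)$ are linearly independent. Hence $F^{-1}(0)=\{0\}$, and the fibers are compact. Each fiber has at most one point for each $\sigma$, and at most two points outside $W$.

Suppose that $F^{-1}(-q)$ is not totally disconnected. Then it contains a nontrivial continuum in $W$. So for all $\sigma$ in an open interval it has a point $x(\sigma)-y(\sigma)$, where

$$q=y(\sigma)-Mx(\sigma).$$

By linear independence, $x(\sigma)$ and $y(\sigma)$ are locally Lipschitz. The map $\Theta(a,b,\sigma)=ax(\sigma)-by(\sigma)$ is continuous and injective for $a,b>0$, and

$$F(\Theta(a,b,\sigma))=(a-b)y(\sigma)-aq.$$

The Jacobian of this composition is $(a-b)\det[q,y,y']$. If $\det[q,y,y']\ne0$ at some $\sigma$, the composition has both indices $1$ and $-1$. The index of $\Theta$ is constant, so $F$ has index $-1$ somewhere. This contradicts Lemma 2.1 (2).

Thus $\det[q,y,y']=0$ a.e., and the nonzero vector $q\times y(\sigma)$ has a constant direction. So a fixed plane $P$ contains all the vectors $y(\sigma)$ and $Mx(\sigma)$.

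At least one of $x(\sigma)$ and $y(\sigma)$ changes direction. If $x(\sigma)$ does, it sweeps a sector of a two-dimensional face $\Phi$ with $span\,\Phi=M^{-1}P$. For some $\sigma$ we have $x(\sigma)\in ri(\Phi)$, and then $y(\sigma)\in\Phi'\cap P$, against (iv). If $y(\sigma)$ does, then for some $\sigma$ it lies in the relative interior of a face of $K^*$ spanning $P$. The ray $\Phi$ through $x(\sigma)$ is then a face with $span\,\Phi'=P\ni Mx(\sigma)$, again against (iv). □

In higher dimensions we exclude continua by a global argument. Write $H_c^k$ for sheaf cohomology with compact supports and coefficients in $\mathbb Z_2$. For locally compact subsets of $\mathbb R^n$, it vanishes above the topological dimension, and a closed subset and its complement give a long exact sequence that is natural for proper maps [5]. By [4], a real analytic set $Y$ of dimension $d$ has a fundamental class modulo two. Consequently,

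$$H_c^d(Y)\ne0. \tag{4.2}$$

We also use the basic theory of complex analytic sets [6].

**Lemma 4.3.** *Let $G:\mathbb R^n\to\mathbb R^n$ be a proper continuous map of degree one with connected fibers. Suppose that $G$ is real analytic on an open set $U$ containing every fiber with more than one point. Then $G$ is injective.*

*Proof.* Let $Z\subset U$ be the union of the fibers with more than one point, and suppose that $Z\ne\emptyset$.

*Step 1.* We claim that for every relatively closed $Y\subset U$ containing $Z$, and every $k$,

$$G^*:H_c^k(G(Y))\to H_c^k(Y)\quad\text{is an isomorphism.} \tag{4.3}$$

Since its degree is one, $G$ induces an isomorphism on $H_c^*(\mathbb R^n)$. It maps $\mathbb R^n\setminus U$ homeomorphically onto the closed set $\mathbb R^n\setminus G(U)$. The five lemma gives (4.3) for $Y=U$. For general $Y$, the map $U\setminus Y\to G(U)\setminus G(Y)$ is a proper continuous bijection, hence a homeomorphism. A second use of the five lemma proves the claim.

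*Step 2.* Consider open sets $\Omega\subset\mathbb C^n$ with $\Omega\cap\mathbb R^n=U$ to which $G|_U$ extends holomorphically, and closed complex analytic sets $X\subset\Omega$ containing $Z$. Choose such a pair with $d=\dim_{\mathbb C}X$ minimal. After intersecting with the conjugate sets, we may assume that $\Omega$ and $X$ are invariant under conjugation.

No point of $Z$ is isolated in its fiber, and that fiber lies in $X$. Hence $d\ge1$, and $G|_X$ has rank less than $d$ at every point of $Z$ where $X$ is regular of dimension $d$.

Form the union of the following sets: the singular locus of $X$; the irreducible components of dimension less than $d$; and, in each $d$-dimensional component on which $G$ attains rank $d$, the regular points where the rank is smaller. This union is an analytic set of dimension less than $d$. By minimality, it misses some $z\in Z$.

Thus $z$ is a regular point of $X$. The component $X_1$ through $z$ has dimension $d$, and $G$ has rank less than $d$ at all its regular points. Since $X_1$ is the only component through the real point $z$, it is invariant under conjugation.

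*Step 3.* Put $Y=X\cap U$ and $Y_1=X_1\cap U$. These are closed real analytic subsets of $U$ of dimension at most $d$. Near each real regular point of $X_1$, including $z$, the set $Y_1$ is a $d$-dimensional manifold on which $G$ has rank less than $d$. The rest of $Y_1$ is an analytic set of smaller dimension. Hence $\dim Y_1=d$, while $G(Y_1)$ has zero $d$-dimensional Hausdorff measure by the area formula. It follows that $\dim G(Y_1)<d$ [10, Ch. VII].

Consider the composition

$$H_c^d(G(Y))\longrightarrow H_c^d(Y)\longrightarrow H_c^d(Y_1).$$

The first map is onto by (4.3). The second is onto because $H_c^{d+1}(Y\setminus Y_1)=0$. But the composition factors through $H_c^d(G(Y_1))=0$. Therefore $H_c^d(Y_1)=0$, which contradicts (4.2). □

**Theorem 4.3.** *Let $K\subset\mathbb R^n$, $n\ge3$, be an analytic proper cone. Then $M$ has the GUS property on $K$ if and only if:*

(i) *$\det M>0$;*

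(ii) *$M\xi\notin\mathbb R\,\eta(\xi)$ for every nonzero $\xi\in bd(K)$;*

(iii) *$\det(M_{T(\xi)}+sH(\xi))\ge0$ for every nonzero $\xi\in bd(K)$ and every $s>0$.*

*Proof.* Necessity follows from Theorem 3.1 and (2.4). Assume (i)–(iii). Then $\delta\ge0$ a.e., and (i) and (ii) give $F^{-1}(0)=\{0\}$. By Lemma 4.2, $F$ is proper and has degree one.

If $\delta$ vanished identically on $W$, then $F(W)$ would be null. Since $F$ is onto, the closed set $MK\cup-K^*$ would be $\mathbb R^n$. This is impossible, because each of these two cones lies, apart from the origin, in an open half-space bounded by a hyperplane through the origin. As $\delta$ is analytic on the connected set $W$, we get $\delta>0$ a.e. By Lemma 2.2, all fibers are connected. In particular,

$$\text{a fiber meeting } int(K)\cup-int(K^*)\text{ is a singleton,} \tag{4.4}$$

because $F$ is locally injective there.

Next, two vectors of $K$ whose sum lies in $bd(K)$ are linearly dependent. Otherwise the boundary of a compact base of $K$ would contain a segment, and by analyticity a whole line. The same statement holds for $K^*$, since $K$ has only one unit normal at each nonzero boundary point.

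Suppose that a fiber with more than one point contains $z_0\notin W$. It is connected and has at most two points outside $W$, so it also contains some $x-y\in W$.

If $z_0=-y_0\in-K^*$, then $F(x-2y)=F(-(y_0+y))$. By (4.4), $y_0+y\in bd(K^*)$. Hence $y_0\in\mathbb Ry$ and $Mx=y-y_0\in\mathbb Ry$, against (ii).

If $z_0=x_0\in K$, then $F(2x-y)=F(x_0+x)$. By (4.4), $x_0\in\mathbb Rx$. Then $y=M(x-x_0)$ is a nonzero multiple of $Mx$, again against (ii).

Thus every fiber with more than one point lies in $W$. Lemma 4.3, with $U=W$, shows that $F$ is injective. □

**Remark 4.1.** For $K=\mathcal K^n$, $n\ge3$, Theorem 4.3 reduces to the following form of the theorem of Yang and Yuan: *$M$ has the GUS property if and only if $\det M>0$, $JM$ has no eigenvector in $bd(\mathcal K^n)$, and (1.2) holds.*

In view of Theorem 3.1, we need only derive (iii) from these conditions. A quadratic form that is nonnegative on the zero set of an indefinite form dominates a real multiple of that form [12]. So there are real $\lambda,\mu$ with

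$$v^TMv\ge\lambda v^TJv,\qquad v^TM^{-1}v\ge\mu v^TJv\qquad\forall\,v.$$

The form $-v^TJv$ is nonnegative on $T(\xi)$. Hence $(M-sJ)_{T(\xi)}$ has a positive semidefinite symmetric part for $s\ge\lambda$, and $\delta(\xi-sJ\xi)\ge0$ for these $s>0$. Moreover, $\delta(z)/\det M$ is the Jacobian at $-z$ of the normal map of $M^{-1}$. So the same inequality holds when $1/s\ge\mu$.

It remains to show that $\lambda\le1/\mu$ when both are positive. The quantity $x^TJx$ is nondecreasing along $\dot x=(JM-\lambda I)x$, so this flow preserves $\mathcal K^n$. The generator of a linear flow preserving a proper cone has an eigenvector in that cone [15]. Thus $M\omega=\tau J\omega$ for some $\omega\in int(\mathcal K^n)$. Taking $v=\omega$ and $v=M\omega$ in the two inequalities gives $\lambda\le\tau\le1/\mu$.

**Corollary 4.2.** *Let $K$ be a proper cone in $\mathbb R^3$, or an analytic proper cone in $\mathbb R^n$ with $n\ge3$. If $M$ has the GUS property on $K$, then so does $M^T$.*

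*Proof.* Only (iv) of Theorem 4.2 and (ii) of Theorem 4.3 need to be checked for $M^T$.

In the analytic case, suppose that $M^T\xi\in\mathbb R\eta(\xi)$. Then $\xi^TM\xi=0$. All nonzero boundary vectors are extreme, so $\xi$ minimizes $x^TMx$ on $bd(K)$ by Theorem 3.1. Hence $(M+M^T)\xi\in\mathbb R\eta(\xi)$, and so $M\xi\in\mathbb R\eta(\xi)$, a contradiction.

Let $n=3$. If $\dim\Phi+\dim\Phi'=3$, then (iv) says that $\det M_{span\,\Phi}\ne0$, which is invariant under transposition. Otherwise $\Phi$ and $\Phi'$ are rays, generated by $\xi$ and $\eta$ say, and $bd(K)$ has a tangent plane at $\xi$. Suppose that $M^T\xi\in\mathbb R\eta$. By the case just treated, the face $K\cap\eta^\perp$ is not two-dimensional. Thus extreme rays accumulate at $\Phi$ from both sides. The first-order argument above again gives $M\xi\in\mathbb R\eta$, a contradiction. □

The first example applies Theorem 4.2 to nonsymmetric cones.

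**Example 4.1.** Let $2<p<\infty$, $K=\{(x_0,\bar x)\in\mathbb R\times\mathbb R^2:\|\bar x\|_p\le x_0\}$, and

$$M=\begin{pmatrix}1&0&0\\0&-c&1\\0&-1&-c\end{pmatrix}.$$

Then $\det M=1+c^2$. For $\eta=(1,\bar y)\in bd(K^*)$ we have $\|\bar y\|_2\le1$, so $\eta^TM^{-1}\eta=1-c\|\bar y\|_2^2/(1+c^2)>0$. This gives (iii) and (iv) of Theorem 4.2. Condition (ii) reads $c\|\bar x\|_2^2\le1$ whenever $\|\bar x\|_p=1$. Therefore $M$ has the GUS property exactly when $c\le2^{2/p-1}$, the endpoint included.

The next example shows that the curvature condition in Theorem 4.3 cannot be replaced by the analogue of (1.2).

**Example 4.2.** Let $K=\{(x_0,\bar x)\in\mathbb R\times\mathbb R^3:\|\bar x\|_4\le x_0\}$ and

$$M=diag\left(1,\ 1,\ \begin{pmatrix}-1/2&1\\-1&-1/2\end{pmatrix}\right).$$

For boundary vectors $\xi$ of $K$ and $\eta$ of $K^*$ with first coordinate one, $\xi^TM\xi\ge1-\sqrt2/2$ and $\eta^TM^{-1}\eta\ge3/5$. So conditions (i) and (ii) of Theorem 4.3 hold.

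Take $\xi=(1,a,b,0)\in bd(K)$ with $a,b>0$, and let $e=(0,0,0,1)$. The operator $H(\xi)$ has rank one and kernel $E=span\{\xi,e\}$. Hence $\det(M_{T(\xi)}+sH(\xi))$ is affine in $s$. Its slope has the sign of $\det M_E$, which is the sign of $b^2-(1+a^2-b^2/2)/2$. This is negative for small $b$. So (iii) fails, and $M$ does not have the GUS property.

Finally, we show that the hypotheses on the cone in Theorems 4.2 and 4.3 and Corollary 4.2 cannot be dropped.

**Example 4.3.** *Let*

$$M=diag(1,A,1),\qquad A=\begin{pmatrix}-1&2\\0&-1\end{pmatrix}.$$

*There is a smooth proper cone $K\subset\mathbb R^4$ on which $M^T$ has the GUS property, while $LCP(M,K,q)$ has an arc of solutions for $q=(-1,0,0,1)^T$. On this cone, $M$ satisfies all the listed conditions of Theorems 4.2 and 4.3.*

Write points as $(u,p,r)\in\mathbb R\times\mathbb R^2\times\mathbb R$. Put

$$S_0=\frac13\begin{pmatrix}5&-4\\-4&5\end{pmatrix},\qquad f_0(p)=\tfrac12p^TS_0p.$$

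Let $f$ be a $C^\infty$ function with positive definite Hessian that equals $f_0$ outside a disc, with $f(0)=0$ and $\nabla f(0)=0$. The closure $K_f$ of $\{u>0,\ r\ge uf(p/u)\}$ is a smooth proper cone, and all its boundary rays are extreme. We construct a suitable $f$.

*Step 1: for $f=f_0$, we have $\delta>0$ on $W$.* Let $Q(u,p,r)=(r,-S_0p,u)$. The boundary lies in $\{x^TQx=0\}$, and its inward normal at $x$ is $Qx$. The quadratic forms of $M-Q$ and $M^{-1}-Q^{-1}$ are

$$(u-r)^2+p^T(A+S_0)p\quad\text{and}\quad(u-r)^2+p^T(A^{-1}+S_0^{-1})p. \tag{4.5}$$

Both forms in $p$ are positive definite, with eigenvalues $1/3$ and $1$.

Suppose that $\delta(x-tQx)=0$ for a nonzero boundary point $x$ and some $t>0$. By (2.3) and (2.4), there are $v\ne0$ and $c\in\mathbb R$ with $v^TQx=0$ and $Mv=Q(tv+cx)$. Since $Q$ has signature $(1,3)$, we have $\kappa:=v^TQv\le0$. Evaluating the two forms (4.5) at $v$ and $Mv$ gives $(t-1)\kappa\ge0$ and $t(1-t)\kappa\ge0$. So the first form vanishes at $v$. Then $v=(u,0,u)$ and $\kappa=2u^2>0$, a contradiction.

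Thus $\delta$ has no zero on the connected set $W$. It is positive for $x=(1,0,0,0)$ and small $t$, because $\det A=1$.

*Step 2: a formula for the sign of $\delta$.* For general $f$, put $S=\nabla^2f$ and $g=p^T\nabla f-f$. The vectors $\xi(p)=(1,p,f)$ and $\zeta(p)=(g,-\nabla f,1)$ are complementary. For $a,b>0$, the Jacobian of $(a,p,b)\mapsto F(a\xi-b\zeta)$ is $-a^2\Delta(p,b/a)$, where

$$\Delta(p,t)=\det\begin{pmatrix}1&-t(Sp)^T&g\\ Ap&A+tS&-\nabla f\\ f&\nabla f^T&1\end{pmatrix}. \tag{4.6}$$

Replacing $A$ by $I$ gives the Jacobian of $(a,p,b)\mapsto a\xi-b\zeta$. That Jacobian is nowhere zero by Lemma 2.3, and it is negative at $p=0$. Hence $\delta(a\xi-b\zeta)$ has the sign of $\Delta(p,b/a)$.

*Step 3: a local model.* Let $f_1(p)=\frac12\|p\|^2-p_1p_2^3$. For this function write $\Delta=d_0+d_1\tau+d_2\tau^2$, where $\tau=t-1$. The $d_i$ are even polynomials in $p$. For $p_2=0$, direct expansion gives $\Delta=\tau^2(1-p_1^2/2)^2$. Hence $d_2(0)=1$ and $d_1=O(\|p\|\,|p_2|)$.

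To find $d_0$, set $t=1$ and compare (4.6) with the matrix for $\frac12\|p\|^2$. The latter is singular for all $p$, because its third row and the sum of its first and last rows are multiples of $(1,0,0,1)$. Passing to $f_1$ has the following effects.

* The $(2,3)$ and $(3,2)$ entries change by $-3p_2^2$. Their cofactors at $p=0$ are $0$ and $-2$.
* The $(3,3)$ entry changes by $-6p_1p_2$. Its cofactor vanishes when $p_2=0$.
* All other entries change by $O(\|p\|p_2^2)$.

Therefore $d_0=p_2^2(6+O(\|p\|))$ and $4d_0d_2-d_1^2=p_2^2(24+O(\|p\|))$. For small $p$ and all $t>0$, we conclude that

$$\Delta(p,t)\ge0,\quad\text{with equality exactly when } p_2=0 \text{ and } t=1. \tag{4.7}$$

*Step 4: joining $f_1$ to $f_0$.* Write (4.6) as $c_0+c_1t+c_2t^2$. The coefficients are polynomials in $j=(p,f,\nabla f)$ and $S$. At $j=0$ we have $c_0=1$ and $c_2=\det S$. So for $S$ in a compact set of positive definite matrices and $j$ small, the function $m=c_1+2\sqrt{c_0c_2}$ is smooth, and

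$$\Delta=(\sqrt{c_0}-t\sqrt{c_2})^2+mt.$$

Thus $\Delta$ is nonnegative (resp. positive) for all $t>0$ exactly when $m$ is. At $j=0$, $m$ equals

$$m_0(S)=2\sqrt{\det S}-S_{11}-S_{22}-2S_{12}.$$

This function is concave, $m_0(S_0)=4/3$, and its derivative at $I$ is $V\mapsto-2V_{12}$.

For $\epsilon>0$, choose an even $C^\infty$ function $\chi$ with $\chi(0)=0$ such that $\chi''(w)$ is nondecreasing in $|w|$, vanishes exactly for $|w|\le\epsilon$, and equals one for $|w|\ge2\epsilon$. For $0<\gamma<1$ put

$$f_2=f_1+\gamma\big(\chi(p_1-p_2)-\chi(p_1+p_2)\big),\qquad h=\chi''(p_1-p_2)+\chi''(p_1+p_2).$$

Passing from $f_1$ to $f_2$ changes $S$ by $O(\gamma h)$, and changes $S_{12}$ by exactly $-\gamma h$. It changes $j$ by $O(\gamma h\|p\|)$, because $|\chi'(w)|\le|w|\chi''(w)$ and $|\chi(w)|\le w^2\chi''(w)$. Write $m[f]$ for the value of $m$ determined by $f$ at $p$. By the mean value theorem,

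$$m[f_2]-m[f_1]=\gamma h\,\big(2+O(\gamma+\|p\|)\big),$$

with constants independent of $\epsilon$. Fix a small $\gamma$. By (4.7), for all small $\rho$ we have $m[f_2]\ge\gamma h$ on $\|p\|\le\rho$. Take $2\epsilon<\rho$. On the annulus $2\epsilon\le\|p\|\le\rho$ we have $h\ge1$, and hence $m_0(\nabla^2f_2)\ge\gamma-O(\rho)$.

Fix a $C^\infty$ function $\theta_0:\mathbb R\to[0,1]$ equal to one on $(-\infty,0]$ and zero on $[1,\infty)$. Define

$$\beta=\frac1{\log(\rho/2\epsilon)},\qquad\theta(p)=\theta_0\Big(\beta\log\frac{\|p\|}{2\epsilon}\Big),\qquad f=\theta f_2+(1-\theta)f_0,$$

with $\theta(0)=1$. For small $\beta$ we have $\|p\|\|\nabla\theta\|+\|p\|^2\|\nabla^2\theta\|=O(\beta)$. Also $f_2-f_0=O(\|p\|^2)$, with gradient $O(\|p\|)$. So on the annulus

$$\nabla^2f=\theta\nabla^2f_2+(1-\theta)S_0+O(\beta).$$

By concavity, $m[f]\ge\gamma-O(\rho+\beta)$ there. Choose $\rho$ small, and then $\epsilon$ so small that $\beta$ is small. Then $\nabla^2f$ is positive definite everywhere, and $m[f]>0$ on the annulus.

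*Step 5: the two matrices.* Let $K=K_f$. Where $h=0$, that is, where $|p_1|+|p_2|\le\epsilon$, the function $f$ agrees with $f_1$ together with its derivatives. Steps 1–4 show that $\delta\ge0$ on $W$, and that its zero set there is

$$\Sigma=\{a\,z(\sigma):a>0,\ |\sigma|\le\epsilon\},\qquad z(\sigma)=\xi(\sigma,0)-\zeta(\sigma,0).$$

Let $\tilde F$ be the normal map of $M^T$, and put $k(\sigma)=1-\sigma^2/2$. Then

$$F(az(\sigma))=ak(\sigma)(1,0,0,-1),\qquad\tilde F(az(\sigma))=a\big(k(\sigma),0,2\sigma,-k(\sigma)\big).$$

Taking $a=1/k(\sigma)$ gives an arc in $F^{-1}(-q)$. So $M$ does not have the GUS property.

The map $\tilde F$ has the same Jacobian $\delta$. It is injective on each of $\Sigma$, $K$ and $-K^*$, and is a local diffeomorphism elsewhere. Its fibers are therefore countable. By Theorem 4.1, $M^T$ has the GUS property.

Finally, $M\xi\in\mathbb R\eta(\xi)$ would make $\delta(\xi-s\eta(\xi))$ vanish for all $s>0$, which the description of $\Sigma$ excludes. So $M$ satisfies (iv) of Theorem 4.2 and (ii) of Theorem 4.3. It inherits the other conditions from $M^T$ by Theorem 3.1. □

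## 5 Conclusion

We have extended the explicit characterization of the GUS property from the second-order cone to all analytic proper cones of dimension at least three, and to all proper cones of dimension three. For arbitrary closed convex cones our characterization retains a topological condition on the solution sets, which matters only for a null set of matrices. Some additional condition is unavoidable: in Example 4.3, $M$ and $M^T$ have the same function $\delta$ and both satisfy (3.1), yet only one has the GUS property. We do not know whether the sign condition on $\delta$ and (3.1) suffice for every $p$-order cone of dimension at least four.
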